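# Dependence correction for rare signals in generic position: a threshold at $k^2/m$ discoveries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test $m$ hypotheses, at most $k$ of which are false. The noise may be arbitrarily dependent, and each false $p$-value is an arbitrary nondecreasing function of its noise variable. For every noise law and every list of signals, a new test controls the false discovery rate (FDR) at level $\alpha$, at finite sample size, for all but a fraction $m^{-\log m}$ of the placements of the signals. Under weakly dependent noise and regular signals, which include all polynomially sparse normal means, it can be tuned to make asymptotically every rejection of the Benjamini–Hochberg test at any fixed level $q<\alpha$. This requires the number of these rejections to be of larger order than $k^2/m+\log^2m$. For $\alpha\le1/10$, polynomial sparsity and $k^2/m\to\infty$, the threshold $k^2/m$ cannot be replaced by a smaller power of it: there every valid test pays a factor of order $\log(k^2/m)$. Control for all placements costs a factor of order $\log m$, even for sparse normal means.

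## 1 Introduction and motivation

Genome studies test thousands of hypotheses at once. Few of them are false, and the test statistics depend on each other in an unknown way. Let $p_1,\dots,p_m$ be the $p$-values, with order statistics $p_{j:m}$, and let those of the true hypotheses be uniformly distributed. A test with $R$ rejections, $V$ of them false, has
$$\mathrm{FDR}=\mathbb E(V/R),\qquad 0/0=0 .$$
The test BH$(q)$ of Benjamini and Hochberg [1] rejects the
$$R_q=\max\{j:p_{j:m}\le qj/m\}$$
smallest $p$-values, where $\max\emptyset=0$. Under independence its FDR is at most $q$. In general the bound is $qL_m$ with $L_m=\sum_{i\le m}1/i$ [2], and it can be attained even when all hypotheses are true [10, 11].

Ditzhaus and Janssen [7] proposed to exploit sparsity. They truncate the critical values after $k$ steps and thereby reduce the correction factor from $L_m$ to $L_k$. If $k$ is a power of $m$, this is still of order $\log m$. Their work leads to the following question.

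* Can sparsity remove the dependence correction altogether?

If the FDR must be controlled under every joint law, the answer is no (Theorem 3.4). But the unfavourable laws behind this answer are built with knowledge of which hypotheses are false. We study what happens when the dependence is arbitrary but is not tailored to the positions of the signals.

### 1.1 Rare signals in generic position

**Sparsity model S$(k)$:** *The $p$-values are determined by three objects.*

* *A noise vector $U=(U_1,\dots,U_m)$ with uniform marginals on $(0,1)$ and an arbitrary joint law.*
* *A list of $m_1\le k$ nondecreasing maps $\psi_j:(0,1)\to[0,1]$, called signals.*
* *A placement, that is, an injection $\sigma:\{1,\dots,m_1\}\to\{1,\dots,m\}$.*

*The hypotheses with indices $\sigma(j)$ are false and have $p_{\sigma(j)}=\psi_j(U_{\sigma(j)})$. All others are true and have $p_i=U_i$.*

Only the bound $k\ge1$ is known. By the quantile transformation, every joint law with at most $k$ false hypotheses has this form. We fix the noise law and the list, and ask for FDR control for nearly all placements, or on average over the placements. The average version is the natural one in two-groups models, where the signals are assigned independently of the noise.

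Put $Q=k^2/m$. We construct a test with both guarantees at every sample size. For regular signals and weakly dependent noise it needs asymptotically no correction, once BH makes many more than $Q+\log^2m$ rejections. For $k\le\sqrt m$ the requirement is only $R_q\gg\log^2m$. Weak dependence and regularity enter the power statement only, and the FDR bound needs neither.

### 1.2 Overview

Section 2 reviews known procedures and introduces the new test. Section 3 contains the main theorems: FDR control, power and two lower bounds. Section 4 treats normal means and Lehmann alternatives. In Section 5 we combine the test with that of [7] to cover few rejections, and we discuss limitations. Section 6 contains the proofs.

## 2 Sparsity tests under dependence

### 2.1 Known procedures

Tests that are valid under every joint law include the shape function tests of Blanchard and Roquain [4] and the improvements of the Benjamini–Yekutieli test by e-closure [15, 21]. Theorem 3.4 applies to all of them.

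Other results avoid the factor $\log m$ by restricting the dependence. Examples are weak dependence [6, 16], positive dependence among the true hypotheses [17] and a known dependency graph [14]. For jointly normal statistics, Wei [20] bounds the FDR of BH$(q)$ by $O(q\log(1/q))$, while Lei [13] shows that no bound $O(q)$ holds.

Efron [8] and Sun and Stephens [19] read the realized distribution of correlated noise from the data. Sun [18] points out that randomly assigned signals share this distribution with the true hypotheses, and he analyses BH under normal factor noise with dense signals. We use the same observation, without a model for the dependence. Guarantees for generic supports are familiar from sparse regression [5]. We know of no earlier $p$-value test that combines a finite-sample guarantee for arbitrary noise and arbitrary monotone signals with the power of the uncorrected BH test.

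### 2.2 The extrapolated BH test

Let $N(t)=\#\{i:p_i\le t\}$. Write $N=V+A$, where $V(t)$ counts the true and $A(t)$ the false hypotheses. With Lebesgue measure $\lambda$, the *signal curve*
$$M(t)=\sum_{j\le m_1}\lambda\{u:\psi_j(u)\le t\}$$
is nonrandom and right continuous. It depends on the list only.

A nonrandom threshold $t$ needs no correction. If we reject all $p_i\le t$ only when $\alpha N(t)\ge mt$, the false discovery proportion is at most $\alpha V(t)/(mt)$, whose mean is at most $\alpha$. This is the one-point shape function of [4]. A good threshold depends on the unknown curve $M$, so we enclose it in a confidence interval, in the spirit of Berger and Boos [3].

Two facts make this possible. First, $p$ and $U$ differ in at most $k$ coordinates, so the empirical distribution of the noise is observed up to $k/m$. Randomly placed signals draw their noise from it, which gives an observable bound for $|A-M|$.

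Second, $V$ can be filtered out of $N$. For $W>1$ and $n\in\mathbb N$ put
$$\mathcal Tf(t)=\sum_{j=1}^n(-1)^{j-1}\binom nj f(t/W^j).$$
This is Newton's extrapolation formula on the logarithmic scale. It multiplies the power function $t^\gamma$ by
$$1-(1-W^{-\gamma})^n. \tag{2.1}$$
If $W^{\gamma_0}\ll n\ll W$, it nearly reproduces all powers $0\le\gamma\le\gamma_0$. At the same time, under any dependence,
$$\mathbb E|\mathcal TV(t)|\le\theta mt,\qquad \theta=(1+1/W)^n-1,$$
and $\theta$ is small.

Now fix $0<\delta<\alpha/2$, a slope $y>0$ and a starting point $t_0\in(0,1)$. Define
$$c^2=\log(2k/\delta)+\log^2m,\qquad \Delta=\sup_{0\le t\le1}|N(t)/m-t|,$$
$$E(t)=2c\sqrt{N(t)}+c^2+k(\Delta+k/m),\qquad B(t)=2^nE(t)+\theta mt/\delta .$$
With $\inf\emptyset=1$ and $\sup\emptyset=t_0$, let
$$\tau^-=\inf\{t\in[t_0,1]:\mathcal TN(t)-B(t)\le ymt\},$$
$$\tau^+=\sup\{t\in[t_0,1]:\mathcal TN(t)+B(t)\ge ymt\}.$$
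The *extrapolated BH test* XBH$(k)$ rejects all hypotheses with $p_i\le\tau^-$ if
$$(\alpha-2\delta)\,N(\tau^-)\ge m\tau^+, \tag{2.2}$$
and otherwise rejects nothing. Since $\tau^-\le\tau^+$, its rejections are always among those of BH$(\alpha)$.

### 2.3 Regular signals

The power statement concerns sequences of models as $m\to\infty$. Let $0\le\gamma_0<1$. We call the signals *$\gamma_0$-regular* if $M$ is continuous on $(0,1]$ and there are finite measures $\nu_{m,t}$ on $[0,\gamma_0]$ such that, for every fixed $s_0\in(0,1)$,
$$M(st)=\int s^\gamma\,\nu_{m,t}(d\gamma)+o\big(M(t)+mt\big) \tag{2.3}$$
uniformly in $t\in[1/m,1]$ and $s\in[s_0,1]$. Thus $M$ is locally a mixture of power functions wherever it is not negligible.

We call the noise *$d$-splittable* if its coordinates can be divided into at most $d$ classes, each consisting of mutually independent variables. Examples are independent noise, independent blocks of size at most $d$, and dependency graphs of degree less than $d$.

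## 3 Main results

### 3.1 FDR control and power

**Theorem 3.1.** *Fix $m$, $k$, the tuning parameters, any noise law and any list of signals in* S$(k)$.

*(a) The test* XBH$(k)$ *has $\mathrm{FDR}\le\alpha$ for all but at most a fraction $m^{-\log m}$ of the placements.*

*(b) Its FDR, averaged over all placements, is at most $\alpha$.*

**Theorem 3.2.** *Let $0<q<\alpha<1$ and $0\le\gamma_0<1$. There are constants $\delta,y,W,n$, depending only on $q,\alpha,\gamma_0$, with the following property. Let $r=r_m\le m$ satisfy*
$$k^2/m+\log^2m=o(r),$$
*and put $t_0=qr/m$. Suppose that the signals are $\gamma_0$-regular and the noise is $d$-splittable with $d=o(r)$. Then, for any sequence of placements,*
$$P\big(R_q\ge r\text{ and XBH}(k)\text{ misses a rejection of BH}(q)\big)\to0 .$$

Since $q$ may be arbitrarily close to $\alpha$, the dependence correction disappears in this range.

### 3.2 Lower bounds for all tests

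Here a test is any rule, possibly randomized, that selects hypotheses on the basis of $p$. Its number of rejections is $R$. Throughout this subsection $\alpha\le1/10$ and $\beta\in(0,1)$ are fixed.

The first result shows that the term $k^2/m$ in Theorem 3.2 belongs to the problem itself.

**Theorem 3.3.** *Let $k\le m^{1-\beta}$, $Q=k^2/m\to\infty$ and $0<\varrho<1$. There is a constant $C=C(\beta,\varrho)$ such that the following holds with $q_m=C\alpha/\log Q$.*

*Consider any tests whose FDR, averaged over the placements, is at most $\alpha+o(1)$ uniformly over all noise laws and lists in* S$(k)$. *Then there are $\tfrac12$-regular signals with concave signal curves such that, under independent noise and a uniformly random placement,*
$$P\big(R<R_{q_m}\text{ and }R_{q_m}\ge Q^\varrho\big)\ge\tfrac12\quad\text{for all large }m .$$

Either guarantee of Theorem 3.1 implies the hypothesis of this theorem. The second result shows that exceptional placements cannot be avoided, even for $k\le\sqrt m$. Normal shift signals are defined in Section 4.

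**Theorem 3.4.** *Let $k=\lfloor m^{1-\beta}\rfloor$. There are $C,\varrho>0$, depending only on $\beta$, such that the following holds with $q_m=C\alpha/\log m$.*

*Consider any tests with $\mathrm{FDR}\le\alpha$ for every noise law, every list of at most $k$ normal shift signals and every placement. Then there are such lists for which, under independent noise and a uniformly random placement,*
$$P\big(R<R_{q_m}\text{ and }R_{q_m}\ge m^\varrho\big)\ge\tfrac12\quad\text{for all large }m .$$

## 4 Examples

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function, and let $z_t=\bar\Phi^{-1}(t)$. Suppose that $p_i=\bar\Phi(\mu_i+\varepsilon_i)$, where the $\varepsilon_i$ have standard normal marginals and an arbitrary copula. This is S$(k)$ with $U_i=\bar\Phi(\varepsilon_i)$. A nonzero mean $\mu$ gives the *normal shift signal* $\psi(u)=\bar\Phi(z_u+\mu)$. It contributes
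$$F_\mu(t)=\bar\Phi(z_t-\mu)$$
to $M$. A *Lehmann signal* $\psi(u)=u^{1/\gamma}$, with $0<\gamma<1$, contributes $t^\gamma$.

**Proposition 4.1.** *Let $k\le m^{1-\beta}$ with fixed $\beta\in(0,1)$. Every sequence of lists of normal shift and Lehmann signals is $(1-\beta/6)$-regular. The effect sizes may be different and may vary with $m$ in any way.*

**Example 4.2** (Rare and weak signals). Take $m_1=k=\lfloor m^{1-\beta}\rfloor$ means equal to $\sqrt{2b\log m}$, where $0<b<\beta$, and independent noise. At $t=m^{-x}$ with $x>b$,
$$M(t)/(mt)=m^{2\sqrt{xb}-\beta-b+o(1)}.$$
Hence $P(R_q\ge m^{1-x})\to1$ whenever $(\beta+b)^2/(4b)<x<1$. By Theorem 3.2, a suitably tuned XBH$(k)$ makes all rejections of BH$(q)$ with probability tending to one if
$$(\beta+b)^2<4b\min(1,2\beta).$$
For $\beta\ge1/2$ the term $k^2/m$ imposes no restriction.

## 5 Miscellaneous

Few rejections can be handled by the truncated test of [7]. For an integer $r$ and a level $\alpha_0$, this is the step-up test with critical values $\alpha_0\min(j,r)/(mL_r)$. It has $\mathrm{FDR}\le\alpha_0$ under every dependence [7, Section 1.1].

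**Corollary 5.1.** *Let $k\le m^{1-\beta}$, $0<\alpha_0<\alpha$, $0<q<\alpha-\alpha_0$ and*
$$r=\min\{m,\lceil(Q+\log^2m)\log m\rceil\}.$$
*Reject whatever is rejected by the truncated test or by* XBH$(k)$ *at level $\alpha-\alpha_0$, tuned as in Theorem 3.2.*

*This test has both guarantees of Theorem 3.1 at level $\alpha$. For signals and noise as in Theorem 3.2, it satisfies the conclusion of that theorem. With probability tending to one it also makes every rejection of* BH$(\alpha_0/L_r)$, *and for large $m$*
$$L_r\le\log(1+Q)+3\log\log m+2 .$$

Suppose that $\alpha\le1/10$, $\gamma_0\ge1/2$ and $Q\ge\log m$. Then Corollary 5.1 and Theorem 3.3 show that the best correction factor serving all $\gamma_0$-regular signals has order $\log(k^2/m)$. This quantity takes the place of $\log k$ in [7].

**Remark 5.2** (Limitations). Theorem 3.2 is asymptotic. Its constants $n$ and $W$ are large when $q$ is close to $\alpha$ or $\gamma_0$ is close to one, and we make no claim about power for a particular data set. Strong dependence can make $\Delta$ large, in which case the test stays valid but may reject nothing. Signals that cluster along the dependence structure may form an exceptional placement. Finally, the transition at $k^2/m$ is located only up to factors $Q^{o(1)}$.

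## 6 Proofs

We prove the theorems of Section 3 first, and then the remaining statements.

### 6.1 Proof of Theorem 3.1

**Lemma 6.1.** *Let $\sigma$ be uniformly distributed and independent of $U$. The event*
$$\Omega_1=\{|A(t)-M(t)|\le E(t)\text{ for all }t\in[0,1]\}$$
*has probability at least $1-\delta m^{-\log m}$.*

*Proof.* Condition on $U$. Each set $C_j(t)=\{u:\psi_j(u)\le t\}$ is empty or an interval with left end $0$. The conditional mean of $A(t)$ is
$$\bar A(t)=\frac1m\sum_{j\le m_1}\#\{i:U_i\in C_j(t)\}.$$
Since $U$ and $p$ differ in at most $k$ coordinates, the empirical distribution function of $U$ is within $\Delta+k/m$ of the identity. Therefore
$$|\bar A(t)-M(t)|\le k(\Delta+k/m). \tag{6.1}$$

The variables $U_{\sigma(j)}$ form a sample without replacement and are negatively associated [12]. In particular,
$$\mathbb E\prod_jf_j(U_{\sigma(j)})\le\prod_j\mathbb Ef_j(U_{\sigma(j)})$$
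for nonnegative functions $f_j$ that are all nondecreasing or all nonincreasing. Hence $\mathbb Ee^{sA(t)}\le\exp\{\bar A(t)(e^s-1)\}$ for every real $s$.

Take $e^s=\sqrt{x/\bar A(t)}$ in Chernoff's bound and use $s\ge1-e^{-s}$. This gives the bound
$$\exp\big\{-\big(\sqrt x-\sqrt{\bar A(t)}\big)^2\big\}$$
for $P(A(t)\ge x)$ if $x\ge\bar A(t)$, and for $P(A(t)\le x)$ if $x\le\bar A(t)$. The cases $x=0$ and $\bar A(t)=0$ follow by taking limits.

Fix $x\in\{1,\dots,m_1\}$. The events $\{A(t)\ge x\}$ are nested in $t$. So their union over all $t$ with $\sqrt{\bar A(t)}<\sqrt x-c$ has probability at most $e^{-c^2}$. Lower deviations are treated in the same way for $x\in\{0,\dots,m_1-1\}$.

Thus $|\sqrt A-\sqrt{\bar A}|\le c$ on $[0,1]$, except with probability $2ke^{-c^2}=\delta m^{-\log m}$. In that case $|A-\bar A|\le2c\sqrt A+c^2$. Now use $A\le N$ and (6.1). ∎

Define the nonrandom point
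$$t^*=\inf\{t\in[t_0,1]:\mathcal TM(t)\le ymt\},\qquad\inf\emptyset=1 .$$
Let $S(t)=\sum_{j=1}^n\binom njV(t/W^j)$. For each placement, $\mathbb ES(t^*)\le\theta mt^*$. By Markov's inequality, the event
$$\Omega_2=\{S(t^*)<\theta mt^*/\delta\}$$
has probability at least $1-\delta$.

Work on $\Omega_1\cap\Omega_2$. Since $E$ is nondecreasing,
$$|\mathcal TN(t)-\mathcal TM(t)|\le2^nE(t)+S(t).$$
Since $S$ is nondecreasing and the inequality in $\Omega_2$ is strict, we obtain
$$|\mathcal TN(t)-\mathcal TM(t)|\le B(t) \tag{6.2}$$
for $t=t^*$ and for all $t<t^*$ close enough to $t^*$.

We claim that $\tau^-\le t^*\le\tau^+$. If $t^*<1$, right continuity gives $\mathcal TM(t^*)\le ymt^*$, so (6.2) yields $\tau^-\le t^*$. If $t^*>t_0$, then $\mathcal TM(t)>ymt$ on $[t_0,t^*)$, so (6.2) yields $\tau^+\ge t^*$. The remaining cases are trivial.

Consequently, if (2.2) holds,
$$\frac{V(\tau^-)}{N(\tau^-)}\le(\alpha-2\delta)\frac{V(t^*)}{mt^*}.$$
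The right side has mean at most $\alpha-2\delta$. For each placement we thus have
$$\mathrm{FDR}\le\alpha-\delta+P(\Omega_1^c\mid\sigma).$$
By Lemma 6.1 the last term has average at most $\delta m^{-\log m}$. This proves (b), and Markov's inequality proves (a). ∎

### 6.2 Proof of Theorem 3.2

Choose $\delta$ with $q<\alpha':=\alpha-2\delta$, and $y$ with $1/\alpha'<1+y<1/q$. Put $a=(1-\gamma_0)/2$. Choose $\omega\in(0,1)$ so small that
$$g_-=\frac{y-\omega}{1+\omega},\qquad g_+=\frac{y+\omega}{1-\omega}$$
satisfy
$$g_->0,\qquad1+g_+<1/q,\qquad\alpha'(1+g_-)>(g_+/g_-)^{1/a}. \tag{6.3}$$
Finally take $n=\lceil W^{(1+\gamma_0)/2}\rceil$, with $W$ so large that
$$(1-W^{-\gamma_0})^n\le\omega/2,\qquad\theta+\theta/\delta\le\omega/2 . \tag{6.4}$$
Write $G(t)=M(t)/(mt)$. The assumptions on $r$ give $k=o(m)$, and $t_0\ge1/m$ for large $m$.

*Step 1: growth of $G$.* Suppose $G(t)\ge g_-$. Comparing (2.3) at $s$ and at $1$ gives
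$$G(st)\ge(1-o(1))s^{-2a}G(t),\qquad s\in[1/e,1].$$
For large $m$, each division of $t$ by $e$ therefore multiplies $G$ by at least $e^a$. Iterating, with one fractional step at the end, we get uniformly
$$G(u)\ge(1-o(1))(t/u)^aG(t)\quad\text{if }1/m\le u\le t\le1,\ G(t)\ge g_- . \tag{6.5}$$

*Step 2: concentration.* Let
$$\Lambda(t)=\mathbb EN(t)=(1+o(1))\,mt\,(1+G(t)).$$
Splittability and the Cauchy–Schwarz inequality give $\operatorname{Var}N(t)\le d\Lambda(t)$.

Fix $\epsilon>0$. Take a grid from $t_0/W^n$ to $1$ along which the continuous function $\Lambda$ grows by the factor $1+\epsilon$ per step, the last step possibly being shorter. The initial value of $\Lambda$ is at least a constant multiple of $r$. By Chebyshev's inequality and a geometric sum, $|N-\Lambda|\le\epsilon\Lambda$ on the grid, except with probability $O(d/r)$. By monotonicity,
$$N(t)=(1+o_P(1))\,mt\,(1+G(t))\quad\text{uniformly on }[t_0/W^n,1]. \tag{6.6}$$

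The Dvoretzky–Kiefer–Wolfowitz inequality [9], applied within each class, gives $\Delta\le k/m+O_P(\sqrt{d/m})$. Hence
$$k(\Delta+k/m)\le2Q+O_P(\sqrt{Qd})=o_P(r).$$
Also $c^2=o(r)$. Therefore $E(t)=o_P(\Lambda(t))$ uniformly on $[t_0,1]$.

*Step 3: the filter.* By (2.1), (2.3) and (6.4),
$$|\mathcal TM(t)-M(t)|\le\tfrac\omega2M(t)+o(\Lambda(t)).$$
The filter maps $t\mapsto mt$ to a function with values in $[0,\theta mt]$. Together with Step 2 and (6.4) this shows that, with probability tending to one,
$$\Big|\frac{\mathcal TN(t)\pm B(t)}{mt}-G(t)\Big|\le\omega(G(t)+1)\quad\text{on }[t_0,1].$$
We work on this event. There,
$$\mathcal TN(t)-B(t)\le ymt\ \Rightarrow\ G(t)\le g_+,\qquad \mathcal TN(t)+B(t)\ge ymt\ \Rightarrow\ G(t)\ge g_- . \tag{6.7}$$
Since $G(1)\to0$, the set defining $\tau^-$ is nonempty. By right continuity it contains $\tau^-$, and so $G(\tau^-)\le g_+$.

*Step 4: conclusion.* Suppose $R_q\ge r$, and let $\tau=qR_q/m\ge t_0$ be the BH threshold. Since $N(\tau)=R_q$, (6.6) gives $1+G(\tau)=1/q+o_P(1)$. By (6.3) and (6.5), with probability tending to one $G>g_+$ on $[t_0,\tau]$. Hence $\tau^->\tau$.

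It remains to verify (2.2). By (6.7), $G\ge g_-$ on $[t_0,\tau^-)$. So (6.6) gives
$$N(\tau^-)\ge(1-o_P(1))(1+g_-)\,m\tau^- .$$
Every $t\ge\tau^-$ in the set defining $\tau^+$ has $G(t)\ge g_-$. Applying (6.5) with $u=\tau^-$ yields
$$\tau^+\le(1+o(1))(g_+/g_-)^{1/a}\tau^- .$$
The last inequality in (6.3) now implies (2.2), except on an event of vanishing probability. ∎

### 6.3 Proof of Theorem 3.3

As in [10, 11], we mix scenarios that live on different scales. The additional difficulty is that one set of randomly placed signals must serve all scenarios. We use two kinds. *Fillers* hide a hole in the noise, and *triggers* turn noise planted in this hole into very small $p$-values.

Fix $\epsilon>0$ with $5\epsilon<1-\varrho$ and $2\epsilon<\beta$. Put
$$\pi=\frac k{4m},\qquad J=\lfloor\epsilon\log_2Q\rfloor,\qquad h=\frac J{5\alpha},\qquad u=\pi^2Q^{-\epsilon}.$$
For $j=1,\dots,J$ put
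$$b_j=\pi2^{-j},\qquad s_j=Q^{-3\epsilon}b_j^2,\qquad d_j=hQ^{-3\epsilon}2^{-j}.$$
All limits below are uniform in $j$. For large $m$,
$$Q^{2\epsilon}\le u/s_j\le Q^{4\epsilon},\qquad ms_j\ge Q^{1-5\epsilon}/16,\qquad u+b_j\le\pi,\qquad\pi d_jb_j=hs_j .$$
Moreover $d_j\to0$.

*The noise.* On $(0,\pi]$ define
$$g_j(x)=\tfrac h2\sqrt{s_j/x}\;\mathbf 1\{s_j<x\le u\}+d_j\,\mathbf 1\{u<x\le u+b_j\}.$$
The first term has integral $v_j\le h\sqrt{s_ju}$. The total integral is $e_j=v_j+d_jb_j=o(\pi)$. On $(\pi,1)$ put $g_j=(1-e_j)/(1-\pi)$, so that $g_j$ is a probability density.

Let $w=(1-\pi)/h$. Then $w\sum_jg_j\le1$. On $(0,u]$ this follows from $\sum_{j:s_j<x}\sqrt{s_j/x}\le2$. Elsewhere it follows from $J\le h$ and $g_j\le1/(1-\pi)$.

Choose scenario $j$ with probability $w$, and then draw the $U_i$ independently from $g_j$. With the remaining probability, draw them independently from the density proportional to $1-w\sum_jg_j$. Each $U_i$ is uniform.

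*The signals.* Independently of the noise and of each other, make each hypothesis a filler with probability $\pi$, a trigger with probability $\pi$, and true otherwise. A filler has a constant map, whose value is drawn uniformly from $(0,\pi]$. A trigger has the nondecreasing map
$$\psi(x)=Q^{-3\epsilon}\big((x-u)_+\big)^2\quad(x\le\pi),\qquad\psi(x)=x\quad(x>\pi).$$
Given the list, the placement is uniform. There are more than $k$ signals only with probability $o(1)$. So the overall FDR is at most $\alpha+o(1)$. Since $wJ=5\alpha(1-\pi)$, some scenario $j$ has conditional FDR
$$\mathrm{FDR}'\le\tfrac15+o(1).$$
Fix this $j$.

*The observed law.* In scenario $j$ the $p$-values are i.i.d. Their law $P_j$ has an atom $\pi v_j$ at $0$. On $(0,\pi]$ it has the density
$$f_j(t)=1+\tfrac h2\sqrt{s_j/t}\;\mathbf 1\{t\le s_j\}+(1-2\pi)g_j(t).$$
The three terms come from the fillers, the triggers and the true hypotheses. On $(\pi,1)$ the density is $f_j=1-e_j$.

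Since $\frac h2\sqrt{s_j/u}\ge d_j$ for large $m$, the density is nonincreasing. Thus $P_j$ has distribution function $(1-e_j)t+e_jF(t)$, where $F$ is a concave distribution function on $[0,1]$.

The same data therefore arise in a second model. There the noise is independent, and each hypothesis independently carries the signal $F^{-1}$ with probability $e_j$. As $me_j=o(k)$, the FDR in this model is $\mathrm{FDR}''\le\alpha+o(1)$.

*Comparison.* Given the data, a hypothesis with $p_i=t>0$ is true with probability
$$\ell'(t)=(1-2\pi)g_j(t)/f_j(t)\qquad\text{or}\qquad\ell''(t)=(1-e_j)/f_j(t)$$
in the first or the second model, respectively. For $t>s_j$ we have $\ell'(t)+\ell''(t)\ge1-e_j$. Each FDR is the expected average of these probabilities over the rejected hypotheses. Hence
$$\mathbb E\frac{(R-N(s_j))_+}{R}\le\frac{\mathrm{FDR}'+\mathrm{FDR}''}{1-e_j}\le\frac25+o(1),$$
and Markov's inequality gives
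$$P\big(R\ge6N(s_j)>0\big)\le\tfrac{12}{25}+o(1). \tag{6.8}$$

The atom satisfies $\pi v_j\le hs_j\,\pi Q^{2\epsilon}=o(hs_j)$, because $\pi\le m^{-\beta}$ and $Q\le m$. Therefore
$$N(s_j)=(1+o_P(1))hms_j,\qquad N(49s_j)=(7+o_P(1))hms_j .$$
With probability tending to one, $(8/h)N(49s_j)\ge49ms_j$, and then
$$R_{8/h}\ge N(49s_j)\ge6N(s_j)\ge Q^\varrho .$$
Also $8/h=40\alpha/J\le C\alpha/\log Q$ for a suitable $C$. By (6.8), the event in the theorem has probability at least $13/25-o(1)$ in the second model.

Since $me_j\to\infty$, we can condition on a value $m_1\sim me_j$ for which this probability is at least $1/2$. The resulting signal curve $M=m_1F$ is concave, and uniformly in $t$
$$M(t)=(1+o(1))\,m\big(\pi v_j+h\sqrt{s_j\min(t,u)}\big)+o(mt).$$
For $t\le u$ this gives (2.3) with the powers $0$ and $1/2$. For $t\ge u$ we have $M(t)=o(mt)$, so (2.3) holds with the zero measure. ∎

### 6.4 Proof of Theorem 3.4

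We first record a property of normal shifts. The hazard function $\eta=\varphi/\bar\Phi$ is increasing and satisfies $0\le\eta(x)-x_+\le1$. For $\mu\ge0$,
$$\frac{d\log F_\mu(t)}{d\log t}=\frac{\eta(z_t-\mu)}{\eta(z_t)}=(1-\mu/z_t)_++O(1/z_t).$$
Multiplying $t$ by a bounded factor changes $z_t$ by $O(1/z_t)$. Hence, as $t\to0$,
$$F_\mu(st)=(1+o(1))\,s^{(1-\mu/z_t)_+}F_\mu(t), \tag{6.9}$$
uniformly in $\mu\ge0$ and in $s$ from compact subsets of $(0,\infty)$.

Choose $0<b<\beta$ and $\epsilon>0$ with $(\beta+\epsilon+b)^2<4b$. This is possible because $\beta<1$. Put
$$\mu=\sqrt{2b\log m},\qquad\pi=\frac k{2m},\qquad J=\lfloor\epsilon\log_2m\rfloor,\qquad h=\frac J{10\alpha}\ge J .$$
For $j=1,\dots,J$ let $\pi_j=\pi2^{-j}$ and
$$f_j(z)=(1-\pi_j)\varphi(z)+\pi_j\varphi(z-\mu).$$
Define $x_j$ by $\pi_j\varphi(x_j-\mu)=h\varphi(x_j)$, and put $s_j=\bar\Phi(x_j)$.

Write $\pi_j=m^{-\beta_j}$, so that $\beta\le\beta_j\le\beta+\epsilon+o(1)$. Then $x_j/\mu=(\beta_j+b)/(2b)+o(1)$. Hence there are constants $\gamma,\varrho>0$ such that, for large $m$ and all $j$,
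$$1-\mu/x_j\ge\gamma,\qquad ms_j\ge m^\varrho .$$

Split $f_j=f_j^0+f_j^1$, where
$$f_j^1(z)=f_j(z)\mathbf 1\{z>x_j\}+c_j\varphi(z-\mu)\mathbf 1\{z\le\mu\}$$
and $c_j$ is chosen so that $\int f_j^1=\pi$. For $z>x_j$ we have $f_j(z)\le\pi\varphi(z-\mu)$. Thus $\pi\le c_j\le2\pi$ and $f_j^1\le2\pi\varphi(\cdot-\mu)$.

For $z\le x_j$ we have $f_j^1/f_j=O(m^{b-\beta})=o(1)$. In particular $f_j^0\ge0$. Summing the geometric sequence $\pi_j\varphi(z-\mu)/\varphi(z)$ over its terms that are at most $h$ gives
$$\sum_jf_j^0\le(J+2h)\varphi .$$
With $w=1/(4h)$ it follows that
$$w\sum_j\frac{f_j^0}{1-\pi}\le\varphi,\qquad w\sum_j\frac{f_j^1}{\pi}\le\varphi(\cdot-\mu). \tag{6.10}$$

Fix a set $I_1$ of false hypotheses. Choose scenario $j$ with probability $w$. Then draw independent $X_i$ with density $f_j^1/\pi$ for $i\in I_1$, and $f_j^0/(1-\pi)$ otherwise. By (6.10), the remaining probability can be used to complete the marginals to $N(\mu,1)$ and $N(0,1)$, respectively. With $p_i=\bar\Phi(X_i)$ this is a normal shift model, so its FDR is at most $\alpha$ if $|I_1|\le k$.

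Now include each index in $I_1$ independently with probability $\pi$. The overall FDR is at most $\alpha+o(1)$. Since $wJ=5\alpha/2$, some scenario $j$ has conditional FDR at most $2/5+o(1)$.

In that scenario the $X_i$ are i.i.d. with density $f_j$. Given the data, a hypothesis with $p_i>s_j$ is true with probability $f_j^0/f_j=1-o(1)$. So (6.8) holds again.

Put $K=7^{1/\gamma}$. By the definition of $x_j$, we have $\pi_jF_\mu(s_j)\ge hs_j$. Thus
$$N(s_j)=(1+o_P(1))\,m\pi_jF_\mu(s_j).$$
By (6.9), with probability tending to one,
$$N(Ks_j)\ge6N(s_j)\ge hms_j .$$
In that case $R_{K/h}\ge N(Ks_j)\ge m^\varrho$. Also $K/h\le C\alpha/\log m$ for a suitable $C$.

Finally, the same data arise under independent noise with a binomial$(m,\pi_j)$ number of randomly placed shifts $\mu$. There the event in the theorem has probability at least $13/25-o(1)$. Conditioning on a suitable value $m_1\le k$ completes the proof. ∎

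### 6.5 Proof of Proposition 4.1

Continuity of $M$ is clear. Fix $t\in[1/m,1]$. The summands $F$ of $M$ with $F(t)\le m^{\beta/2}t$ contribute at most $m^{1-\beta/2}t=o(mt)$ to $M(st)$, for all $s\le1$.

Consider a summand with $F(t)>m^{\beta/2}t$. Then $t<m^{-\beta/2}$. If $F(t)=t^\gamma$, the bound $t\ge1/m$ forces $\gamma\le1-\beta/2$. If $F=F_\mu$, then $\mu>0$ and
$$\frac\beta2\log m\le\log\frac{F_\mu(t)}t=\int_{z_t-\mu}^{z_t}\eta(x)\,dx\le\mu(z_t+1).$$
Since $z_t\le\sqrt{2\log m}$, we get $\mu/z_t\ge\beta/6$ for large $m$.

By (6.9), each such summand satisfies $F(st)=(1+o(1))s^\gamma F(t)$ uniformly, with some $\gamma\in[0,1-\beta/6]$. Let $\nu_{m,t}$ put mass $F(t)$ at this $\gamma$, for each of them. Then (2.3) holds. ∎

### 6.6 Proof of Corollary 5.1

The false discovery proportion of a union of two rejection sets is at most the sum of their proportions. This gives the FDR statements. The conclusion of Theorem 3.2 is inherited from XBH$(k)$.

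If BH$(\alpha_0/L_r)$ makes at most $r$ rejections, the truncated test makes all of them. Otherwise $R_q\ge r$, because $\alpha_0/L_r\le q$ for large $m$, and Theorem 3.2 applies. The bound on $L_r$ follows from $L_r\le1+\log r$ and $r\le2(1+Q)\log^3m$. ∎
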